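\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\usepackage[margin=1.15in]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newcommand{\M}{\mathcal M}
\newcommand{\D}{\mathcal D}
\newcommand{\V}{\mathcal V}
\newcommand{\G}{\mathbb G}
\newcommand{\U}{\mathbb U}
\newcommand{\B}{\mathbb B}
\newcommand{\1}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}

\begin{document}

\title{\textbf{Finite-sample least favorability of the uniform distribution for $L^p$ tests of concavity}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Concavity of a distribution function on the unit interval can be tested using the unweighted $L^p$-distance from the empirical distribution function to its least concave majorant. For $p<\infty$, the uniform distribution has been known to be least favorable only in the sense of pointwise limit laws. We prove that, at any fixed level and for every sample size beyond a threshold, it is the unique maximizer of the exact rejection probability over the whole null hypothesis. Every other null distribution falls short by at least a constant times its Kolmogorov distance from uniformity, and we find the sharp local constant. We also prove that, at every sample size, the uniform distribution maximizes the $p$th power of the statistic in the increasing convex order.
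\end{abstract}

\section{Introduction}

Let $\mathcal F_c$ be the set of distribution functions $F$ that are concave on $[0,1]$ and satisfy $F(0)=0$ and $F(1)=1$. Write $F_0(x)=x$ for the uniform distribution function, and $\delta(F)=\|F-F_0\|_\infty$. Given $n$ independent observations with empirical distribution function $\mathbb F_n$, we reject the hypothesis $F\in\mathcal F_c$ for large values of
\[
S_{n,p}=\sqrt n\,\|\M\mathbb F_n-\mathbb F_n\|_p ,
\]
where $\M$ denotes the least concave majorant (LCM) and $p\in[1,\infty)$. Our main result is that, for each compact $K\subset(0,\infty)$, there are $c>0$ and $n_0$ such that
\begin{equation}\label{main}
P_F(S_{n,p}>s)\le P_{F_0}(S_{n,p}>s)-c\,\delta(F)
\quad\text{for all }n\ge n_0,\ F\in\mathcal F_c,\ s\in K.
\end{equation}
There is no remainder term, and $n_0$ does not depend on $F$. A test calibrated with uniform samples therefore has exactly its nominal size once $n$ is large enough.

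The question goes back to \citet{KL2004,KL2008}. They proved finite-sample least favorability of $F_0$ for the supremum distance, and for $L^p$-distances weighted by $\mathrm dF$ or $\mathrm d\mathbb F_n$, by showing that the probability integral transform cannot decrease these quantities. They left the unweighted case open, and there the transform can decrease the statistic. The closest result to ours is that of \citet{B2021}: for each fixed $F\in\mathcal F_c$, the weak limit of $S_{n,p}$ under $F$ is stochastically dominated by its weak limit under $F_0$. This is recovered by letting $n\to\infty$ in \eqref{main}. Being pointwise in $F$, it does not by itself bound the size of the test, even asymptotically. In related work, \citet{F2019} obtains pointwise and local asymptotic size control with bootstrap critical values, and \citet{LAO} use transform orders to find least favorable distributions for other statistics. LCM tests with uniform critical values are used to detect p-hacking by \citet{EKW}.

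The difficulty in \eqref{main} comes from distributions very close to $F_0$, for which any Gaussian approximation error may exceed the difference we wish to sign. Suppose that a small mass $\delta$ is moved to a neighborhood of zero. The remaining observations are stretched, which inflates $S_{n,p}^p$ by a factor of about $1+\delta$. The majorant is also lowered, but only rarely by much. We show that the second effect changes the rejection probability by at least as much as a deflation by the factor $1-(1+p/2)\delta$ would, to first order, however quickly $\delta$ tends to zero.

The threshold $n_0$ is not explicit and may depend on $p$ and $K$. We do not prove first-order dominance for every $n$. For every $n$ we prove dominance of $S_{n,p}^p$ in the increasing convex order, which also gives valid, though conservative, critical values.

We use the following notation. For a bounded function $\theta$ on a compact interval $I$, the LCM of $\theta$ over $I$ is
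\begin{equation}\label{chord}
\M_I\theta(x)=\sup\{\lambda\theta(a)+(1-\lambda)\theta(b):a,b\in I,\ \lambda\in[0,1],\ \lambda a+(1-\lambda)b=x\}.
\end{equation}
We put $\D_I\theta=\M_I\theta-\theta$, and omit the subscript when $I=[0,1]$. By \eqref{chord}, $\D_I$ is sublinear, is unaffected by adding affine functions, and increases with $I$. The length of $I$ is $|I|$. We write $\G_n$ for the empirical distribution function of independent uniform variables $U_1,\dots,U_n$, and $\B$ for a Brownian bridge. Finally,
\begin{gather*}
\U_n=\sqrt n(\G_n-F_0),\qquad D_u=\sqrt n\,\D_{[u,1]}\G_n,\qquad D=D_0,\qquad H=\|D\|_\infty,\\
T_n=\int_0^1D^p,\qquad T=\|\D\B\|_p^p .
\end{gather*}
Thus $T_n$ is $S_{n,p}^p$ under uniformity. By Donsker's theorem and the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality $P(\|\U_n\|_\infty>y)\le2e^{-2y^2}$ \citep{M1990}, $D$ converges weakly to $\D\B$, each moment of $H$ is bounded in $n$, and $T_n\to T$ in law and in all moments.

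\section{Results}

Fix $p\in[1,\infty)$. We begin with two deterministic properties of the statistic.

\begin{Lemma}\label{convex}
$S_{n,p}^p$ is a convex function of the ordered sample $0\le x_1\le\dots\le x_n\le1$.
\end{Lemma}

\begin{Lemma}\label{super}
Let $\theta$ be a nondecreasing right-continuous step function, and put $A(a,b)=\int_a^b(\D_{[a,b]}\theta)^p$. If $a\le a'\le b'\le b$ and $q\ge1$, then
\[
A(a,b')^q+A(a',b)^q\le A(a,b)^q+A(a',b')^q .
\]
\end{Lemma}

The first lemma leads to a local limit theorem that holds on arbitrarily short intervals.

\begin{Proposition}\label{llt}
$T$ has a density $g$ that is continuous and positive on $(0,\infty)$. If $I_n$ are intervals whose endpoints converge to $t>0$, then $P(T_n\in I_n)=(g(t)+o(1))|I_n|$.
\end{Proposition}

The second lemma lets us measure the effect of leaving a short initial interval out of the computation of the majorant. No rates are imposed on the sequences below.

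\begin{Proposition}\label{cut}
Let $0\le\epsilon_n\le a_n\to0$, $0\le h_n\to0$ and $t_n\to t>0$. Put $Y_n=\sup_{[1-a_n,1]}D^p$ and
\[
R_n(u)=\int_0^{a_n}D^p+\int_{a_n}^1D_u^p+h_nY_n,\qquad 0\le u\le a_n .
\]
Then
\[
P\bigl(R_n(\epsilon_n)\le t_n<R_n(0)\bigr)\ge\epsilon_n\bigl((1+p/2)\,tg(t)+o(1)\bigr).
\]
\end{Proposition}

We can now state the main result. Let $f(s)=ps^{p-1}g(s^p)$ be the density of $\|\D\B\|_p$.

\begin{Theorem}\label{thm}
\textup{(i)} For every compact $K\subset(0,\infty)$ there are $c>0$ and $n_0$, depending only on $p$ and $K$, for which \eqref{main} holds.

\textup{(ii)} If $F_n\in\mathcal F_c$, $0<\delta(F_n)\to0$ and $s_n\to s>0$, then
\[
\liminf_{n\to\infty}\frac{P_{F_0}(S_{n,p}>s_n)-P_{F_n}(S_{n,p}>s_n)}{\delta(F_n)}\ge\frac{sf(s)}{\max(p,2)} .
\]
For every $p$ and $s$, the constant on the right is the best possible.
\end{Theorem}

For $p\ge2$ the constant is attained by shortening the support of the uniform distribution. For $p\le2$ it is attained by moving a little mass close to zero.

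\begin{Corollary}\label{size}
Let $\alpha\in(0,1)$, and let $c_{n,\alpha}$ be the $(1-\alpha)$-quantile of $S_{n,p}$ under $F_0$. For all sufficiently large $n$,
\[
\sup_{F\in\mathcal F_c}P_F(S_{n,p}>c_{n,\alpha})=\alpha,
\]
and only $F_0$ attains the supremum. If $c_{n,\alpha}$ is replaced by the $(1-\alpha)$-quantile of $\|\D\B\|_p$, the supremum converges to $\alpha$.
\end{Corollary}

The last assertion shows that the asymptotic critical values of \citet{B2021} are valid uniformly over the null. Our final result places no restriction on the sample size.

\begin{Theorem}\label{icx}
For every $n\ge1$, every $F\in\mathcal F_c$ and every nondecreasing convex function $\psi$ on $[0,\infty)$, we have $E_F\psi(S_{n,p}^p)\le E_{F_0}\psi(S_{n,p}^p)$.
\end{Theorem}

In particular, $F_0$ maximizes every moment of $S_{n,p}$ of order at least $p$. Markov's inequality with $\psi(y)=(y-c_{n,\alpha}^p)_+$ shows that rejecting when $S_{n,p}^p$ exceeds $E_{F_0}[S_{n,p}^p\mid S_{n,p}>c_{n,\alpha}]$ gives a test of level $\alpha$ for every $n$.

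\section{Proofs}

Constants $C$ may change from line to line and never depend on $n$.

\begin{proof}[Proof of Lemma \ref{convex}]
Put $x_0=0$, and let $\hat x:[0,1]\to[0,1]$ be the greatest convex minorant of the points $(i/n,x_i)$. For fixed $u$, $\hat x(u)$ is a minimum of linear functions of the sample, so it is concave in the sample. For $u\in(0,1]$, we have $\M\mathbb F_n(x)\ge u$ exactly when $x\ge\hat x(u)$, and $\mathbb F_n(x)<u$ exactly when $x<x_{\lceil nu\rceil}$. Computing the area of $\{(x,u):\mathbb F_n(x)+r<u\le\M\mathbb F_n(x)\}$ in two ways gives, for $0\le r\le1$,
\[
\int_0^1(\D\mathbb F_n(x)-r)_+\dd x=\int_r^1\bigl(x_{\lceil n(u-r)\rceil}-\hat x(u)\bigr)_+\dd u .
\]
The right side is convex in the sample. Take $r=0$ if $p=1$. Otherwise use $y^p=p(p-1)\int_0^1(y-r)_+r^{p-2}\dd r$ for $y\in[0,1]$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{super}]
We first show that, for $x\in[a',b']$,
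\begin{equation}\label{four}
\M_{[a,b']}\theta(x)+\M_{[a',b]}\theta(x)\le\M_{[a,b]}\theta(x)+\M_{[a',b']}\theta(x).
\end{equation}
This is clear if a term on the left equals $\M_{[a',b']}\theta(x)$. Otherwise those terms are attained in \eqref{chord} by chords over intervals $[a_1,b_1]$ and $[a_2,b_2]$ with $a_1<a'\le a_2<x<b_1\le b'<b_2$. Subtract an affine function so that $\theta(a_2)=\theta(b_1)=0$. Then $\M_{[a',b']}\theta(x)\ge0$. Each of the two chords is part of an LCM and so lies above $\theta$, which forces $\theta(a_1),\theta(b_2)\ge0$. The left side of \eqref{four} is therefore
\[
\theta(a_1)\frac{b_1-x}{b_1-a_1}+\theta(b_2)\frac{x-a_2}{b_2-a_2}
\le\theta(a_1)\frac{b_2-x}{b_2-a_1}+\theta(b_2)\frac{x-a_1}{b_2-a_1}\le\M_{[a,b]}\theta(x),
\]
which proves \eqref{four}.

If $0\le y_0\le y_1,y_2\le y_3$, the inequality $y_1+y_2\le y_0+y_3$ is preserved when a nondecreasing convex function is applied to each term. Subtract $\theta(x)$ from each term of \eqref{four}, apply this fact to $y\mapsto y^p$, and integrate. Outside $[a',b']$, use the monotonicity of $\D_I$ in $I$. This proves the case $q=1$. Applying the same fact to $y\mapsto y^q$ gives the general case.
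\end{proof}

To prove the propositions we decompose the uniform sample along its LCM. This decomposition is classical; see \citet{SA1954}, \citet{GP1983} and \citet{AP2010}, and \citet{BP2011} for the Brownian version.

Call the intervals between consecutive vertices of $\M\G_n$ on $[0,\max_iU_i]$ its \emph{faces}, numbered from the left. Face $j$ has width $d_j$ and \emph{size} $m_j$, meaning that it has $m_j-1$ observations in its interior and one at its right end. Let $\V$ be the $\sigma$-field generated by all the $(m_j,d_j)$. Given $\V$, the interior observations are constrained only by the requirement that $\G_n$ lie below the majorant. The faces are therefore conditionally independent. After a face of size $m$ is rescaled to $[0,1]$, its interior observations are uniformly distributed on
\[
\Pi_m=\{x_1\le\dots\le x_{m-1}\le1:\ x_i\ge i/m\text{ for all }i\}.
\]
For such a configuration put $x_m=1$ and
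\[
e(y)=\sqrt m\Bigl(y-\frac{\#\{i:x_i\le y\}}m\Bigr),\qquad \xi=\int_0^1e^p,\qquad Z=\|e\|_\infty+\frac1{1-x_1},
\]
the last only for $m\ge2$. All three are nondecreasing in each $x_i$. On face $j$, the function $D$ is $\sqrt{m_j/n}\,e_j$ with its argument rescaled. Hence
\begin{equation}\label{decomp}
T_n=\sum_jc_j\xi_j,\qquad c_j=d_j(m_j/n)^{p/2}.
\end{equation}

\begin{Lemma}\label{face}
Let $x$ be uniformly distributed on $\Pi_m$.

\textup{(a)} For every $q>0$, $\sup_mE\|e\|_\infty^q<\infty$ and $\limsup_mEZ^q<\infty$.

\textup{(b)} For $m\ge2$, $\xi$ has a density $\rho_m$. These densities converge in $L^1$ as $m\to\infty$.

\textup{(c)} For each $s_0>0$ there are $C$ and $r$ such that, for all $m\ge2$, all intervals $I\subset[s_0,\infty)$ and all coordinatewise nondecreasing $\chi:\Pi_m\to[0,\infty)$,
\[
E[\chi\1\{\xi\in I\}]\le C|I|\,E[\chi Z^r].
\]
\end{Lemma}

\begin{proof}
Define $e^\circ$ like $e$, but from $m-1$ unconstrained uniform points. Almost surely, exactly one cyclic shift of their $m$ spacings gives a point of $\Pi_m$, namely the shift to the minimizer of $e^\circ$ \citep{S1956}. So $\Pi_m$ has probability $1/m$ for unconstrained points, and $e$ is distributed as a cyclic shift of $e^\circ-\min e^\circ$. The DKW inequality and the bound $P(1-x_1\le y)\le my^{m-1}$ now give (a).

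The variable $\xi$ has a density because $\partial\xi/\partial x_i=e(x_i-)^p-e(x_i)^p>0$. Its distribution function is log-concave by Lemma \ref{convex} and the theorem of \citet{P1973} that marginals of log-concave functions are log-concave. Moreover, $\xi$ converges in law to $\int(\B-\min\B)^p$. The limiting distribution function is log-concave, vanishes at zero and is positive on $(0,\infty)$, so it is absolutely continuous. Pointwise convergence of concave functions implies almost everywhere convergence of their derivatives. Thus $\rho_m$ converges almost everywhere to a probability density, and Scheff\'e's lemma gives (b).

For (c) we integrate by parts. Let $v(y)=y(1-y)/\sqrt m$. For small $\tau>0$, the map $\Phi_\tau(x)=(x_i+\tau v(x_i))_{i<m}$ sends $\Pi_m$ injectively into itself. Its Jacobian is $1-\tau J+O(\tau^2)$, where
\[
J=m^{-1/2}\sum_{i<m}(2x_i-1)=\frac2m\sum_{i<m}e(x_i)\le2Z .
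\]
Let $\Psi(s)=|I\cap(-\infty,s]|$, and let $\chi_1\ge0$ be bounded and nondecreasing. A change of variables and $\chi_1\circ\Phi_\tau\ge\chi_1$ give
\[
E[\chi_1\Psi(\xi)]\ge E\bigl[\chi_1\Psi(\xi\circ\Phi_\tau)(1-\tau J+O(\tau^2))\bigr].
\]
Write $\dot\xi$ for the derivative of $\xi\circ\Phi_\tau$ at $\tau=0$. Letting $\tau\downarrow0$ yields
\begin{equation}\label{ibp}
E[\chi_1\dot\xi\,\1\{\xi\in I\}]\le2|I|\,E[\chi_1Z].
\end{equation}
Monotone convergence removes the boundedness assumption. Since $ve^p$ vanishes at $0$ and $1$,
\[
\dot\xi=\sum_{i<m}v(x_i)\bigl(e(x_i-)^p-e(x_i)^p\bigr)
=p\int_0^1y(1-y)e^{p-1}\dd y+\frac1{\sqrt m}\int_0^1(1-2y)e^p\dd y .
\]
With $z=\xi/(4Z^p)$ we have $\int_z^{1-z}e^p\ge\xi/2$. The last expression is therefore at least $\xi^2/(16Z^{p+1})-\xi/\sqrt m$. Suppose $\xi\ge s_0$. If $\sqrt m\ge32Z^{p+1}/s_0$, it follows that $\dot\xi\ge s_0^2/(32Z^{p+1})$. Otherwise $m\le CZ^{2p+2}$, and we use the term $i=1$ of the sum, which is at least $m^{-(p+3)/2}/Z$. In both cases $\dot\xi\ge Z^{1-r}/C$ for a suitable $r\ge1$. Take $\chi_1=\chi Z^{r-1}$ in \eqref{ibp}.
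\end{proof}

For $q\ge1$ we have $H^{2q}\le\sum_j(m_j/n)\|e_j\|_\infty^{2q}$. So Lemma \ref{face}(a) also gives
\begin{equation}\label{Hmom}
E[H^{2q}\mid\V]\le C_q .
\end{equation}

\begin{Lemma}\label{upper}
Fix $t_0>0$. There is a constant $C$ such that the following hold for all large $n$.

\textup{(a)} Let $\chi\ge0$. Suppose that, given $\V$ and for each $j$, the variable $\chi\1\{\xi_j\ge t_0\}$ is nondecreasing in the interior observations of face $j$. Then, for all intervals $I\subset[t_0,\infty)$,
\[
E[\chi\1\{T_n\in I\}\mid\V]\le C|I|\,E[\chi^2\mid\V]^{1/2}.
\]

\textup{(b)} Let $Y\ge0$ be nondecreasing in all interior observations given $\V$. Then, for $t\ge2t_0$ and $h>0$,
\[
P(T_n\le t<T_n+hY)\le Ch\,(EY^4)^{1/4}.
\]
\end{Lemma}

\begin{proof}
Following \citet{B2021}, put $l_j=c_j^{2/(p+2)}$. This is a weighted geometric mean of $d_j$ and $m_j/n$, so $\sum_jl_j\le1$. By \eqref{decomp}, if $T_n\ge t_0$ then one of the events $E_j=\{l_j^{p/2}\xi_j\ge t_0\}$ occurs. On $E_j$ we have $\xi_j\ge t_0$ and
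\[
c_j^{-1}\le l_j(\xi_j/t_0)^{(p+4)/p}\le Cl_jZ_j^{p+4}.
\]
Also $\xi_j\le m_j^{p/2}$ and $l_j\le(m_j/n)^{p/(p+2)}$, so $E_j$ is empty unless $m_j$ exceeds a bound that tends to infinity with $n$. Apply Lemma \ref{face}(c) to $\chi\1_{E_j}$, conditionally on $\V$ and on the other faces. This gives
\[
E[\chi\1_{E_j}\1\{T_n\in I\}\mid\V]\le C|I|\,l_j\,E[\chi\1_{E_j}Z_j^{r+p+4}\mid\V].
\]
Part (a) follows from the Cauchy--Schwarz inequality, Lemma \ref{face}(a) and summation over $j$.

For (b), let $y=(EY^4)^{1/4}$. The event $\{hY>t_0\}$ has probability at most $hy/t_0$. Off that event, $T_n+hY>t$ implies $T_n\ge t_0$. By (a), the part where $Y\le y$ contributes at most $Chy$. By (a) with $\chi=\1\{Y>2^iy\}$, the part where $2^iy<Y\le2^{i+1}y$ contributes at most $Ch2^{i+1}y\,4^{-i}$. Sum over $i\ge0$.
\end{proof}

For $\eta>0$, call face $j$ \emph{large} if $m_j>\eta n$. Let $\mathcal A_\eta\in\V$ be the event that there are at least four large faces and that every large face has width greater than $\eta/2$. We also need three quantities attached to the first face:
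\[
\mu=\frac{m_1}{\sqrt n},\qquad\sigma=\sqrt n\Bigl(\frac{m_1}{nd_1}-1\Bigr),\qquad w=p\mu\int_0^1(1-y)D(d_1y)^{p-1}\dd y .
\]
Note that $w\le p\mu H^{p-1}$, and that $w$ is nondecreasing in the interior observations given $\V$.

\begin{Lemma}\label{first}
We have $\sup_nE\mu<\infty$, and
\begin{gather*}
\lim_{L\to\infty}\limsup_nE[\mu\1\{d_1<1/L\text{ or }\sigma>L\}]=0,\\
\lim_{\eta\downarrow0}\limsup_nE[(1+\mu)\1_{\mathcal A_\eta^c}]=0 .
\end{gather*}
\end{Lemma}

\begin{proof}
Given that the $m$th order statistic equals $y$, the earlier observations lie below the chord from the origin with probability $1/m$. By the theorem of \citet{D1945}, $P(\sup_x\G_k(x)/x<\lambda)=1-1/\lambda$ for $\lambda\ge1$. So the later observations lie below the extension of that chord with probability $(m-ny)_+/(m(1-y))$. Integrating against the density $m\binom nmy^{m-1}(1-y)^{n-m}$ gives
\begin{equation}\label{binom}
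mP(m_1=m,\ d_1\le y)=\binom nmy^m(1-y)^{n-m},\qquad0\le y\le m/n .
\end{equation}
Let $\pi(m,k)$ denote $mP(m_1=m)$ for a sample of size $m+k$. Taking $y=m/n$ and using Stirling's formula, we get
\[
\pi(m,k)\le C\bigl(m^{-1/2}+(k+1)^{-1/2}\bigr).
\]
Consequently
\begin{equation}\label{smallfirst}
E\mu\le C,\qquad E[\mu\1\{m_1\le zn\}]\le C\sqrt z\quad(0<z\le1/2).
\end{equation}
For $n\ge L^2$, the event $\sigma>L$ implies $m_1/n-d_1\ge Lm_1/(2n^{3/2})$. By \eqref{binom} and Pinsker's inequality,
\[
P(\sigma>L\mid m_1)\le\exp\bigl(-L^2m_1^2/(2n^2)\bigr).
\]
By the DKW inequality, $\max_j|d_j-m_j/n|$ exceeds any fixed positive number with exponentially small probability. These two facts and \eqref{smallfirst} prove the first limit. The DKW bound also disposes of the condition on widths in $\mathcal A_\eta$.

It remains to treat the event that there are fewer than four large faces. The unordered face sizes are distributed as the cycle lengths of a uniform random permutation \citep[Corollary 3]{AP2010}. The fourth longest cycle, divided by $n$, has an almost surely positive weak limit \citep{SL1966}. This handles the expectation without the factor $\mu$.

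For the expectation with the factor $\mu$, note that face sizes are scale invariant, so we may take the first $n$ spacings to be independent standard exponentials. Let $N(k_1,\dots,k_r)$ count the ordered $r$-tuples of distinct faces, other than the first, with sizes $k_1,\dots,k_r$. Then
\begin{equation}\label{paste}
mE[N(k_1,\dots,k_r)\1\{m_1=m\}]\le\frac{\pi(m,\,n-m-k_1-\dots-k_r)}{k_1\cdots k_r}.
\end{equation}
To see this, move the spacings of the selected faces to the end of the sequence. The result is a shorter sequence whose first face has size $m$, followed by $r$ blocks that each form a single face. A block of length $k_i$ does so with probability $1/k_i$. The operation permutes coordinates, and it can be undone because faces are ordered by slope. This proves \eqref{paste}.

Let $k$ be the total size of the faces that are neither first nor large. By \eqref{paste} with $r=1$ and \eqref{smallfirst}, $E[\mu k]\le C\eta n$. Hence $\{k>\sqrt\eta\,n\}$ and $\{m_1\le\sqrt\eta\,n\}$ together contribute at most $C\eta^{1/4}$. In the remaining case $k\le\sqrt\eta\,n<m_1$, and there are $r\le2$ large faces besides the first. Their sizes and $k$ determine $m_1$. By \eqref{paste}, this case contributes at most
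\[
\frac C{\sqrt n}\sum_{r=0}^2\Bigl(\sum_{\eta n<i\le n}\frac1i\Bigr)^r\sum_{0\le k\le\sqrt\eta\,n}(k+1)^{-1/2}\le C\eta^{1/4}\bigl(1+\log(1/\eta)\bigr)^2
\]
for large $n$. This tends to zero with $\eta$.
\end{proof}

On $\mathcal A_\eta$, select two distinct large faces $j$ and $k$ by any $\V$-measurable rule. Let $\mathcal H$ be generated by $\V$ and all observations not interior to a selected face. Put $\mathcal B=\mathcal A_\eta\cap\{\xi_j\ge\eta\}$.

\begin{Lemma}\label{smooth}
Fix $t_0>0$. For each $\eta\in(0,t_0)$, the following hold for all large $n$, with bounds that do not depend on $n$ or on the selection rule.

\textup{(a)} There is an $\mathcal H$-measurable random function $\kappa$, vanishing off $\mathcal A_\eta$, such that $P(\mathcal B,\,T_n\in I\mid\mathcal H)=\int_I\kappa$ for all intervals $I$. It satisfies $0\le\kappa\le C_\eta$ and has a nonrandom modulus of continuity $\omega_\eta$.

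\textup{(b)} For intervals $I\subset[t_0,\infty)$, we have $E[(1+w)\1_{\mathcal B^c}\1\{T_n\in I\}]\le\nu(\eta)|I|$, where $\nu(\eta)\to0$ as $\eta\downarrow0$.
\end{Lemma}

\begin{proof}
On $\mathcal A_\eta$, $T_n$ is the sum of $c_j\xi_j+c_k\xi_k$ and an $\mathcal H$-measurable variable, and $c_j,c_k\ge\eta^{1+p/2}/2$. By Lemma \ref{face}(a,c), the law of $c_j\xi_j$ restricted to $\{\xi_j\ge\eta\}$ has density at most $C_\eta$. By Lemma \ref{face}(b), $\sup_m\|\rho_m(\cdot+h)-\rho_m\|_1\to0$ as $h\to0$. Convolving the two densities gives (a).

Since $\eta<t_0$, the variable $\chi=(1+w)\1_{\mathcal B^c}$ satisfies the hypothesis of Lemma \ref{upper}(a). By \eqref{Hmom} and the Cauchy--Schwarz inequality,
\[
E[\chi^2\mid\V]^{1/2}\le C(1+\mu)\Bigl(\1_{\mathcal A_\eta^c}+\sup_m\Bigl(\int_0^\eta\rho_m\Bigr)^{1/4}\Bigr).
\]
Now (b) follows from Lemmas \ref{face}(b) and \ref{first}.
\end{proof}

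\begin{proof}[Proof of Proposition \ref{llt}]
Let $I,I'\subset[t_0,\infty)$ be nondegenerate intervals whose union has diameter at most $h$. For large $n$, Lemma \ref{smooth} gives
\begin{equation}\label{equi}
\left|\frac{P(T_n\in I)}{|I|}-\frac{P(T_n\in I')}{|I'|}\right|\le\nu(\eta)+\omega_\eta(h).
\end{equation}
The variable $T$ is almost surely positive, and by Lemma \ref{upper}(a) it has a locally bounded density on $(0,\infty)$. So \eqref{equi} also holds for $T$, and the density has a continuous version $g$. For the local limit, take $I=I_n$ and a fixed short interval $I'$ around $t$. Let $n\to\infty$, then $|I'|\to0$, then $\eta\to0$.

By Lemma \ref{convex} and Pr\'ekopa's theorem, the distribution function of $T_n$ is log-concave, and hence so is that of $T$. Since $\B$ has full support, the latter takes values in $(0,1)$ on $(0,\infty)$. Its logarithm is thus concave, negative, and tends to zero at infinity. The derivative of such a function cannot vanish, so $g>0$.
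\end{proof}

\begin{proof}[Proof of Proposition \ref{cut}]
\emph{Step 1: differentiation in the left endpoint.} Suppose that the first face of $\M_{[u,1]}\G_n$ is $[u,b]$ and has size $m$. On this face the majorant is $\G_n(u)+(m/n)(x-u)/(b-u)$. For fixed $x$, the map $u\mapsto D_u(x)$ is continuous on $[0,x]$, including at the observations, and $(m,b)$ changes only finitely often. Hence, for $u<a$ and outside a finite set,
\[
-\frac{\partial}{\partial u}\int_a^1D_u^p=w(u,a):=\frac{pm}{\sqrt n}\int_a^1D_u(x)^{p-1}\frac{(b-x)_+}{(b-u)^2}\dd x\le pn^{p/2}.
\]
Here $w(u,a)=0$ if no observation exceeds $u$. Since $D_u(u)=0$, the function $u\mapsto\int_u^1D_u^p$ is likewise Lipschitz, with derivative $-w(u,u)$. Note that $w(0,0)=w$.

\emph{Step 2: the law of $T_n$ weighted by $w$.} We claim that, for compact intervals $I\subset(0,\infty)$,
\begin{equation}\label{flux}
E[w\1\{T_n\in I\}]\to(1+p/2)\int_Iyg(y)\dd y .
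\end{equation}
Fix $q\ge1$. Given that $N$ observations exceed $u$, the integral $\int_u^1D_u^p$ is distributed as $(1-u)(N/n)^{p/2}T_N$, with $T_0=0$. The count $N$ is binomial with parameters $n$ and $1-u$. Differentiating the $q$th moment of the integral at $u=0$ gives
\begin{equation}\label{mom}
qE[wT_n^{q-1}]=(n+q)ET_n^q-n(1-1/n)^{pq/2}ET_{n-1}^q .
\end{equation}
In Lemma \ref{super}, let $\theta$ be a unit rate Poisson process with arrival times $\Gamma_i$, and put $b_n=EA(0,\Gamma_n)^q$. The choice $(a,a',b',b)=(0,\Gamma_1,\Gamma_n,\Gamma_{n+1})$ gives $2b_n\le b_{n+1}+b_{n-1}$. The ratios $\Gamma_i/\Gamma_{n+1}$, $i\le n$, are uniform order statistics independent of $\Gamma_{n+1}$. Therefore
\[
b_n=n^{pq/2}\,E\Gamma_{n+1}^q\,ET_n^q\sim n^{q(1+p/2)}ET^q .
\]
By convexity, $b_n-b_{n-1}$ lies between the difference quotients of the sequence over $[(1-z)n,n]$ and $[n,(1+z)n]$. Letting $n\to\infty$ and then $z\downarrow0$ shows that $n(1-b_{n-1}/b_n)\to q(1+p/2)$. Since $E\Gamma_{n+1}^q/E\Gamma_n^q=(n+q)/n$, the right side of \eqref{mom} equals $(n+q)(1-b_{n-1}/b_n)ET_n^q$. Thus
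\[
E[wT_n^{q-1}]\to(1+p/2)ET^q\qquad\text{for all real }q\ge1 .
\]
So the moment generating functions of the finite measures $E[wT_n\1\{\log T_n\in\cdot\}]$ converge on $(-1,1)$ to that of $(1+p/2)E[T^2\1\{\log T\in\cdot\}]$. These measures therefore converge weakly, and \eqref{flux} follows.

\emph{Step 3: reduction to a single endpoint.} We may assume $\epsilon_n>0$. For any interval $I_n$, Step 1 gives
\[
\int_{I_n}P\bigl(R_n(\epsilon_n)\le y<R_n(0)\bigr)\dd y=\int_0^{\epsilon_n}E\bigl[w(u,a_n)\1\{R_n(u)\in I_n\}\bigr]\dd u .
\]
The integrand on the left is right-continuous in $y$. Choose $I_n$ with left endpoint $t_n$ and with $0<|I_n|\to0$ so quickly that its average over $I_n$ is within $o(\epsilon_n)$ of its value at $t_n$. It then suffices to prove, for every sequence $u_n\in(0,\epsilon_n)$, that
\begin{equation}\label{goal}
\liminf_n|I_n|^{-1}E\bigl[w(u_n,a_n)\1\{R_n(u_n)\in I_n\}\bigr]\ge(1+p/2)\,tg(t).
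\end{equation}
With probability tending to one, $\sup_{[0,u_n]}|\U_n|\le1$. Since the integrand is nonnegative, it suffices to prove \eqref{goal} conditionally on an arbitrary sequence of configurations in $[0,u_n]$ having this property. All expectations below are conditional in this sense.

The remaining $N\sim n$ observations, rescaled to $[0,1]$, form a uniform sample. We mark its associated quantities with tildes. Then
\[
R_n(u_n)=\theta_n\tilde T+\zeta,\qquad w(u_n,u_n)=(N/n)^{p/2}\tilde w,
\]
where $\theta_n=(1-u_n)(N/n)^{p/2}\to1$ and
\[
\zeta=\int_0^{a_n}D^p-\int_{u_n}^{a_n}D_{u_n}^p+h_nY_n .
\]
Since $D_{u_n}\le D\le2\|\U_n\|_\infty\le2\|\tilde\U\|_\infty+2$, we have $0\le\zeta\le(a_n+h_n)(2\|\tilde\U\|_\infty+2)^p$. The concave function $\M\tilde\U$ is nonnegative, vanishes at zero and has initial slope $\tilde\sigma$. So $\|\tilde\U\|_\infty\le\max(\tilde\sigma,\tilde H)$. We also have
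\[
0\le w(u_n,u_n)-w(u_n,a_n)\le p\tilde\mu\tilde H^{p-1}\min(1,a_n/\tilde d_1).
\]
Lemma \ref{first} and \eqref{Hmom} now imply, for every $z>0$, that
\begin{equation}\label{errors}
E\tilde w\le C,\qquad E|w(u_n,a_n)-\tilde w|\to0,\qquad E[\tilde w\1\{\zeta>z\}]\to0 .
\end{equation}

\emph{Step 4: smoothing.} Apply Lemma \ref{smooth} to the rescaled sample with $t_0=t/3$, selecting the second and third large faces. Neither is the first face, and both lie in $[\eta/2,1-\eta/2]$. For large $n$ they therefore lie in $(a_n,1-a_n)$ on the original scale. Their interior observations affect neither $\M\G_n$ nor $\M_{[u_n,1]}\G_n$. Hence $\zeta$, $\tilde w$ and $w(u_n,a_n)$ are $\mathcal H$-measurable on $\mathcal A_\eta$. Restricting to $\mathcal B$, and using \eqref{errors} and the bounds on $\kappa$, we get
\begin{align*}
E\bigl[w(u_n,a_n)\1\{R_n(u_n)\in I_n\}\bigr]
&\ge E\Bigl[w(u_n,a_n)\int_{(I_n-\zeta)/\theta_n}\kappa\Bigr]\\
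&=|I_n|\bigl(E[\tilde w\kappa(t)]+o(1)\bigr).
\end{align*}
For a fixed short interval $I$ around $t$, Lemma \ref{smooth} also gives
\[
E[\tilde w\kappa(t)]\ge|I|^{-1}E[\tilde w\1\{\tilde T\in I\}]-\nu(\eta)-C\omega_\eta(|I|).
\]
Let $n\to\infty$ using \eqref{flux}, then $|I|\to0$, then $\eta\to0$. This proves \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
Let $F_n\in\mathcal F_c$ with $\delta_n=\delta(F_n)>0$, and let $t_n\to t>0$. Here $n$ may run through a subsequence, and we pass to further subsequences freely. Lemmas \ref{upper} and \ref{smooth} are used with $t_0=t/3$.

Let $Q_n$ be the quantile function of $F_n$, with $Q_n(0)=0$. It is continuous and convex, and $Q_n'$ denotes its right derivative. The sample $Q_n(U_1),\dots,Q_n(U_n)$ has empirical distribution function $\G_n\circ F_n$. Write $T_n^*$ for its value of $S_{n,p}^p$, and put
\[
\Delta_n=P(T_n^*\le t_n)-P(T_n\le t_n).
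\]
We shall prove that $\liminf\Delta_n>0$ if $\delta_n$ has a positive limit, and that
\begin{equation}\label{local}
\liminf\Delta_n/\delta_n\ge\min(1,p/2)\,tg(t)\qquad\text{if }\delta_n\to0 .
\end{equation}
If (i) failed, there would be such sequences with $\delta_n$ convergent and $\limsup\Delta_n/\delta_n\le0$. So these two assertions imply (i). Since $tg(t)=sf(s)/p$ when $t=s^p$, \eqref{local} is also the inequality in (ii).

\emph{Case 1: $\delta_n$ has a positive limit.} We may assume that $F_n\to F$ locally uniformly on $(0,1]$. Set $F(0)=F(0+)$, which may be positive. Then $F$ is continuous and concave. Also $F\ne F_0$, since pointwise convergence of distribution functions to $F_0$ would be uniform. Let $J_k$ be the maximal nondegenerate closed intervals on which $F$ is affine. By Skorokhod's representation, assume that $\|\U_n-\B\|_\infty\to0$ almost surely.

Fix $x\in(0,1)$. By \eqref{chord}, $\sqrt n\,\D(\G_n\circ F_n)(x)$ is the supremum, over $a\le x\le b$ and $\lambda\in[0,1]$ with $\lambda a+(1-\lambda)b=x$, of
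\begin{multline*}
\lambda\U_n(F_n(a))+(1-\lambda)\U_n(F_n(b))-\U_n(F_n(x))\\
-\sqrt n\,\{F_n(x)-\lambda F_n(a)-(1-\lambda)F_n(b)\}.
\end{multline*}
The supremum lies in $[0,2\|\U_n\|_\infty]$, so the term in braces tends to zero along near-maximizers. Consider a limit point $(a,b,\lambda,v)$ of the near-maximizing values of $(a,b,\lambda,F_n(a))$. If $a=x$ or $b=x$, the first line tends to zero. Otherwise $0<\lambda<1$, $v\le F(a)$ and $F(x)=\lambda v+(1-\lambda)F(b)$. Concavity then forces $v=F(a)$ and $[a,b]\subset J_k$ for some $k$. Fatou's lemma gives
\[
\limsup_nT_n^*\le\sum_k\int_{J_k}\bigl(\D_{J_k}(\B\circ F)\bigr)^p\qquad\text{almost surely.}
\]

We finish this case with the argument of \citet{B2021}. Put $l_k=|J_k|^{2/(p+2)}|F(J_k)|^{p/(p+2)}$ and $L=\sum_kl_k$. The arithmetic--geometric mean inequality gives $L\le1$. Equality would force $F'=1$ almost everywhere, so $L<1$. In the last display we may replace $\B$ by a Wiener process $\mathbb W$. By scaling and independence of increments, the sum then has the law of $\sum_k\int_{J_k'}(\D_{J_k'}\mathbb W)^p$, where the $J_k'\subset[0,L]$ are nonoverlapping intervals of lengths $l_k$. This is at most $\int_0^L(\D_{[0,L]}\mathbb W)^p$, which has the law of $L^{1+p/2}T$. Since $g>0$,
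\[
\liminf_n\Delta_n\ge P(L^{1+p/2}T<t)-P(T\le t)>0 .
\]

For the remaining cases, let $\delta_n\to0$. Put $D^*(u)=\sqrt n\,\D(\G_n\circ F_n)(Q_n(u))$. As in \citet{KL2008}, $(\M\G_n)\circ F_n$ is a concave majorant of $\G_n\circ F_n$. Hence
\begin{equation}\label{coupling}
T_n^*=\int_0^1(D^*)^pQ_n',\qquad D^*\le D .
\end{equation}
The functions $\gamma_n=(F_0-Q_n)/\delta_n$ are nonnegative and concave, with maximum one. We may assume that they converge locally uniformly on $(0,1)$ to a concave function $\gamma$. Each $\gamma_n$ lies above a triangle with base $[0,1]$ and height one, so $\sup\gamma=1$.

\emph{Case 2: $\delta_n\to0$ and $\gamma$ is not affine.} We show that $\Delta_n/\delta_n\to\infty$. Choose $u^*\in(0,1)$ such that $\gamma$ is affine on no neighborhood of $u^*$. For small $r>0$, let $J=[u^*-r,u^*+r]$. Let $\mathcal E$ be the event that $J$ lies in a single face, that $\M\G_n$ has slope at least $1/2$ there, and that $D\ge r$ on $J$. The function $\D\B$ is continuous, and $\D\B(u^*)>0$ almost surely by the law of the iterated logarithm. Also $\M\G_n\to F_0$ uniformly in probability. Hence $\limsup_nP(\mathcal E^c)\to0$ as $r\downarrow0$.

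Let $\bar F_n$ be the concave function obtained from $F_n$ by replacing its graph over $Q_n(J)$ with the chord. For $u\in J$,
\[
z_n(u):=u-\bar F_n(Q_n(u))=\frac{|J|}{|Q_n(J)|}\,\delta_n\bigl(\gamma_n(u)-\bar\gamma_n(u)\bigr),
\]
where $\bar\gamma_n$ is the chord of $\gamma_n$ over $J$. So $z_n/\delta_n$ converges uniformly on $J$ to a nonnegative function with positive integral.

Fix $\Lambda>0$. For large $n$, the function $(\M\G_n)\circ\bigl(F_n-\Lambda n^{-1/2}(F_n-\bar F_n)\bigr)$ is concave. It equals $(\M\G_n)\circ F_n$ outside $Q_n(J)$. On $\mathcal E$ and for $u\in J$, its value at $Q_n(u)$ is $\M\G_n(u)-\ell\Lambda z_n(u)/\sqrt n$, where $\ell\in[1/2,1/(2r)]$ is the slope of the face. For large $n$ we have $\ell\Lambda z_n\le r$, so on $\mathcal E$ this function majorizes $\G_n\circ F_n$. It follows that, on $\mathcal E$,
\[
D^p-(D^*)^p\ge D^{p-1}(D-D^*)\ge r^{p-1}\Lambda z_n/2\qquad\text{on }J .
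\]
Now $\Lambda$ is arbitrary and $\int_0^1(Q_n'-1)_+\le\delta_n$. So for each fixed $M>0$ and all large $n$, \eqref{coupling} gives
\[
T_n^*\le T_n+\delta_nH^p-2M\delta_n\1_{\mathcal E}.
\]
Therefore
\[
\Delta_n\ge P\bigl(t_n<T_n\le t_n+M\delta_n,\ \mathcal E,\ H^p\le M\bigr)-P\bigl(T_n\le t_n<T_n+\delta_nH^p\bigr).
\]
In Lemma \ref{smooth}, select two large faces that do not contain $u^*$, so that $\mathcal E\in\mathcal H$. That lemma, Lemma \ref{upper} and Proposition \ref{llt} yield
\[
\frac{\Delta_n}{\delta_n}\ge M\Bigl(g(t)+o(1)-\nu(\eta)-C_\eta P(\mathcal E^c)-CP(H^p>M)^{1/2}\Bigr)-C,
\]
with $C$ independent of $M$. Choose $\eta$ small and then $r$ small. For every sufficiently large $M$ we obtain $\liminf\Delta_n/\delta_n\ge Mg(t)/2-C$, as required.

\emph{Case 3: $\delta_n\to0$ and $\gamma(u)=\beta_0(1-u)+\beta_1u$.} Here $\beta_0,\beta_1\ge0$ and $\max(\beta_0,\beta_1)=1$. By concavity, $\gamma_n'\to\beta_1-\beta_0$ on $(0,1)$. Choose $a_n\downarrow0$ so slowly that $\gamma_n(a_n)\to\beta_0$ and $\gamma_n(1-a_n)\to\beta_1$, and that $\gamma_n'$ tends to $\beta_1-\beta_0$ at both of these points. Then
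\begin{gather*}
\epsilon_n:=a_n-\frac{Q_n(a_n)}{Q_n'(a_n)}=(\beta_0+o(1))\delta_n,\\
\lambda_n:=Q_n'(1-a_n)=1+(\beta_0-\beta_1+o(1))\delta_n,\\
\int_{1-a_n}^1(Q_n'-\lambda_n)\le1-Q_n(1-a_n)-a_n\lambda_n=(\beta_1+o(1))\delta_n .
\end{gather*}
Convexity of $Q_n$ gives $0\le\epsilon_n\le a_n$.

Define $\hat F_n$ by replacing $F_n$ on $[0,Q_n(a_n)]$ with its tangent line $x\mapsto\epsilon_n+x/Q_n'(a_n)$. Then $\hat F_n$ is concave, lies above $F_n$, and takes values in $[\epsilon_n,1]$. So $(\M_{[\epsilon_n,1]}\G_n)\circ\hat F_n$ is a concave majorant of $\G_n\circ F_n$. This shows that $D^*\le D_{\epsilon_n}$ on $[a_n,1]$. Use the notation of Proposition \ref{cut} with $h_n=2\delta_n$. For large $n$, \eqref{coupling} now gives $T_n^*\le\lambda_nR_n(\epsilon_n)$.

Put $t_n'=t_n/\lambda_n$. Since $R_n(0)=T_n+2\delta_nY_n$,
\begin{align*}
\Delta_n\ge{}&\bigl[P(T_n\le t_n')-P(T_n\le t_n)\bigr]-P\bigl(T_n\le t_n'<T_n+2\delta_nY_n\bigr)\\
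&+P\bigl(R_n(\epsilon_n)\le t_n'<R_n(0)\bigr).
\end{align*}
The bracket is $(\beta_1-\beta_0+o(1))\delta_ntg(t)$ by Proposition \ref{llt}. Since $\D\B$ is continuous and vanishes at one, and the moments of $H$ are bounded, $EY_n^4\to0$. So the second term is $o(\delta_n)$ by Lemma \ref{upper}(b). The third term is at least $((1+p/2)\beta_0+o(1))\delta_ntg(t)$ by Proposition \ref{cut}. Hence
\[
\liminf\Delta_n/\delta_n\ge(p\beta_0/2+\beta_1)\,tg(t)\ge\min(1,p/2)\,tg(t).
\]
This completes the proof of \eqref{local}.

\emph{Sharpness.} If $F_n$ is uniform on $[0,1-\delta_n]$, then $T_n^*=(1-\delta_n)T_n$. Proposition \ref{llt} gives $\Delta_n/\delta_n\to tg(t)$, which settles $p\ge2$.

For $p\le2$, take $t_n=t$, and let $F$ interpolate linearly between $(0,0)$, $(z,h)$ and $(1,1)$, where $0<z<h<1$. Then $\delta(F)=h-z$. By Proposition 1 of \citet{B2021}, under $F$ the statistic $S_{n,p}^p$ converges in law to
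\[
zh^{p/2}T'+(1-z)(1-h)^{p/2}T'',
\]
where $T'$ and $T''$ are independent copies of $T$. On letting $n\to\infty$, then $z\to0$, then $h\to0$, the ratio $\Delta_n/\delta(F)$ tends to $(p/2)tg(t)$. A diagonal sequence therefore attains the bound.
\end{proof}

\begin{proof}[Proof of Corollary \ref{size}]
By Proposition \ref{llt}, $c_{n,\alpha}$ converges to the $(1-\alpha)$-quantile of $\|\D\B\|_p$, which is positive. For large $n$, Lemma \ref{upper}(a) shows that $S_{n,p}$ has no atom at $c_{n,\alpha}$ under $F_0$. Apply Theorem \ref{thm}(i) with $K$ a compact neighborhood of the limiting quantile.
\end{proof}

\begin{proof}[Proof of Theorem \ref{icx}]
The quantile function $Q$ of $F$ is continuous, convex and nondecreasing, with $Q(0)=0$. Hence
\[
Q(u)=\int_{[0,1)}Q^a(u)\,\tau(\mathrm da),\qquad Q^a(u)=\frac{(u-a)_+}{1-a},
\]
for a measure $\tau$ of total mass $Q(1)\le1$. Assign the missing mass to $a=1$, and set $Q^1=0$. Each $Q^a$ preserves the order of the $U_i$. By Lemma \ref{convex} and Jensen's inequality, it suffices to prove the asserted bound for the sample $Q^a(U_1),\dots,Q^a(U_n)$, for each $a\in[0,1]$.

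This sample has the law of $\varepsilon_1U_1,\dots,\varepsilon_nU_n$, where the $\varepsilon_i$ are independent Bernoulli variables with mean $1-a$, independent of the $U_i$. Let $\G_n^a$ be the empirical distribution function of the latter sample, and let $\mathcal G$ be generated by the pairs $(\varepsilon_i,\varepsilon_iU_i)$. On $[0,1]$, the functions $\G_n^a$ and $E[\G_n\mid\mathcal G]$ differ by an affine function. By \eqref{chord},
\[
\D\G_n^a=\D E[\G_n\mid\mathcal G]\le E[\D\G_n\mid\mathcal G].
\]
Jensen's inequality gives $\|\sqrt n\,\D\G_n^a\|_p^p\le E[T_n\mid\mathcal G]$. Apply $\psi$, use Jensen's inequality once more, and take expectations.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Abramson and Pitman(2010)]{AP2010}
Abramson, J. and Pitman, J. (2010). Concave majorants of random walks and related Poisson processes. arXiv:1011.3262.

\bibitem[Balabdaoui and Pitman(2011)]{BP2011}
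Balabdaoui, F. and Pitman, J. (2011). The distribution of the maximal difference between a Brownian bridge and its concave majorant. \emph{Bernoulli} 17, 466--483.

\bibitem[Beare(2021)]{B2021}
Beare, B. K. (2021). Least favorability of the uniform distribution for tests of the concavity of a distribution function. \emph{Stat} 10, e376. arXiv:2011.10965.

\bibitem[Daniels(1945)]{D1945}
Daniels, H. E. (1945). The statistical theory of the strength of bundles of threads. I. \emph{Proceedings of the Royal Society A} 183, 405--435.

\bibitem[Elliott et al.(2022)]{EKW}
Elliott, G., Kudrin, N. and W\"uthrich, K. (2022). Detecting p-hacking. \emph{Econometrica} 90, 887--906.

\bibitem[Fang(2019)]{F2019}
Fang, Z. (2019). Refinements of the Kiefer--Wolfowitz theorem and a test of concavity. \emph{Electronic Journal of Statistics} 13, 4596--4645.

\bibitem[Groeneboom and Pyke(1983)]{GP1983}
Groeneboom, P. and Pyke, R. (1983). Asymptotic normality of statistics based on the convex minorants of empirical distribution functions. \emph{Annals of Probability} 11, 328--345.

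\bibitem[Kulikov and Lopuha\"a(2004)]{KL2004}
Kulikov, V. N. and Lopuha\"a, H. P. (2004). Testing for a monotone density using $L_k$-distances between the empirical distribution function and its concave majorant. EURANDOM technical report.

\bibitem[Kulikov and Lopuha\"a(2008)]{KL2008}
Kulikov, V. N. and Lopuha\"a, H. P. (2008). Distribution of global measures of deviation between the empirical distribution function and its concave majorant. \emph{Journal of Theoretical Probability} 21, 356--377.

\bibitem[Lando et al.(2021)]{LAO}
Lando, T., Arab, I. and Oliveira, P. E. (2021). Transform orders and stochastic monotonicity of statistical functionals. arXiv:2112.02383.

\bibitem[Massart(1990)]{M1990}
Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability} 18, 1269--1283.

\bibitem[Pr\'ekopa(1973)]{P1973}
Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum (Szeged)} 34, 335--343.

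\bibitem[Shepp and Lloyd(1966)]{SL1966}
Shepp, L. A. and Lloyd, S. P. (1966). Ordered cycle lengths in a random permutation. \emph{Transactions of the American Mathematical Society} 121, 340--357.

\bibitem[Sparre Andersen(1954)]{SA1954}
Sparre Andersen, E. (1954). On the fluctuations of sums of random variables II. \emph{Mathematica Scandinavica} 2, 195--223.

\bibitem[Spitzer(1956)]{S1956}
Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. \emph{Transactions of the American Mathematical Society} 82, 323--339.

\end{thebibliography}

\end{document}
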